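# A DECENTRALIZED METHOD FOR LINEAR PRODUCTION WITH INTERMEDIATE GOODS: Õ(1/ε) ROUNDS FOR ANY FIXED NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider $n$ activities $i$ and $m$ commodities $j$. At level $X_i\ge 0$, activity $i$ consumes $a_{ij}X_i$ and produces $b_{ij}X_i$ units of commodity $j$. The initial stock of $j$ is $\alpha_j$, and $\beta\neq0$ is a bundle wanted for final use. All these data are non-negative. The problem is to maximize $U$ subject to

$$\sum_i (a_{ij}-b_{ij})X_i+\beta_jU\le\alpha_j\quad\text{for all } j,\qquad X\ge0,\quad U\ge0. \tag{1}$$

A solution $(X,U)$ of (1) will be called a *plan*. A linear objective with non-negative coefficients is obtained by treating utility as a commodity. Prices $Y\ge0$ will be called *admissible* if

$$\sum_j b_{ij}Y_j\le\sum_j a_{ij}Y_j\quad\text{for all } i,\qquad \beta'Y>0. \tag{2}$$

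By (1) and (2), $U\,\beta'Y\le\alpha'Y$. Hence a plan attains at least the fraction $1-\epsilon$ of the maximum if there are admissible prices with

$$U\,\beta'Y\ge(1-\epsilon)\,\alpha'Y. \tag{3}$$

A *supply chain* is a sequence of activities each of which produces something that the next consumes. The economy has $H$ *stages* if its longest supply chain has $H$ terms. This excludes circular production, but allows arbitrary joint production and any number of competing producers and users of each good.

Arrow and Hurwicz [1] proposed to solve such problems by a gradient process carried on by plant managers, price-fixing authorities and a central board, each using only local information. They proved a local convergence theorem. They gave no estimate of the time required, and they had to suppose that each commodity is measured in a large enough unit. We ask how many rounds of messages such an organization needs, if it may start with no knowledge of the solution or of the appropriate units.

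We show that, if every activity has an input and every commodity has a stock or a producer, then (1-3) can be reached in

$$\frac1\epsilon\Big[K H\log\frac{m+n}{\epsilon}\Big]^{2H+3} \tag{4}$$

rounds, where $K$ is an absolute constant. The bound does not involve the coefficients or the stocks. For fixed $H$ it is $\tilde O(1/\epsilon)$, where $\tilde O$ suppresses powers of $\log((m+n)/\epsilon)$. It is exponential in $H$.

Bounds free of the coefficients have been studied mainly for economies without intermediate goods, under the name of packing and covering programs. Luby and Nisan [2] gave a parallel method for pure packing and covering, and Young [3] gave one for the mixed problem. For the mixed problem, Young [4] obtained nearly linear work with a factor $\epsilon^{-2}$, and Mahoney, Rao, Wang and Zhang [5] obtained parallel time $\tilde O(\epsilon^{-3})$. A factor $\epsilon^{-1}$ was reached for the pure problem by a sequential randomized method [6], and for the mixed problem at the cost of a factor equal to the largest number of entries in a row [7]. The oracle complexity of the pure problem is studied in [8].

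With intermediate goods, results are known for special structures. Among them are flows in networks of small depth [9] and fractional facility location, for which [4] gives parallel time $\tilde O(\epsilon^{-4})$. The point of the present theorem is the general case $H\ge2$. Even for two stages and fixed $\epsilon$, we know of no earlier bound for general economies that is polylogarithmic in their size and free of the coefficients.

The difficulty is that an intermediate good has neither a stock nor a final demand against which its excess demand can be measured. An a priori bound on its volume is not enough. If the optimum spreads its purchases over many more than $1/\epsilon$ substitutes, an error of $\epsilon$ times that bound in each market makes all of them free. We therefore measure each market against its current volume, and each activity against its current revenue. These changing units spoil the conservation law of the gradient process. We restore it by charging the effect of each change of unit to the participants who cause it.

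Several ingredients come from earlier work. Letting one player's variables weight the other's regularizer is Sherman's idea [10]; see also [7] and [11]. Weights that vary geometrically with depth are used for game trees in [12]. Solving an implicit step by fixed-point iteration and then averaging follows Nemirovski [13]. Quoting a price as a multiplier times a power of a measure of demand comes from [1].

## 2. Description of the Method.

There is one participant for each activity, one for each commodity, and a central board. Activity $i$ and commodity $j$ are neighbors if $a_{ij}+b_{ij}>0$; the board and $j$ are neighbors if $\beta_j>0$. In a *round*, neighbors exchange a bounded number of real numbers, and each participant performs a number of operations proportional to $H$ plus the number of its neighbors. Arithmetic operations, comparisons and exponentials are taken to be exact. Everyone knows $m$, $n$, $H$, $\epsilon$ and the constants defined from them below.

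We first arrange the economy in *levels* $d=0,1,\dots,D$, where $D=2H+1$. The *stage* of an activity is the number of terms in the longest supply chain ending with it. The nodes are as follows.

- Level $0$ consists of the board, called node $0$.
- For $h=0,\dots,H$, level $2(H-h)+1$ has a node $(j,h)$ for every commodity $j$ that has a positive stock or a producer of stage at most $h$.
- For $h=1,\dots,H$, level $2(H-h)+2$ consists of the activities of stage $h$. We include among them, for each node $(j,h-1)$, a *storage activity* that consumes and produces one unit of $j$.

Each node $k$ is linked to nodes $l$ of the next level by coefficients $g_{kl}$. The board is linked to $(j,H)$ by $\beta_j$. For an activity $i$ of stage $h$, the node $(j,h)$ is linked to $i$ by $b_{ij}$, and $i$ is linked to $(j,h-1)$ by $a_{ij}$. All other $g_{kl}$ are zero. The participant for commodity $j$ operates the nodes $(j,h)$ and the storage activities for $j$.

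Under the hypotheses of the theorem below, every node outside level $D$ has a positive link to the next level. We can therefore define positive numbers $\sigma_k$, starting from level $D$, by

$$\sigma_{(j,0)}=\alpha_j,\qquad \sigma_k=\sum_l g_{kl}/\sigma_l .$$

Put $M_{kl}=g_{kl}/(\sigma_k\sigma_l)$. Then

$$M_{kl}\ge0,\qquad \sum_l M_{kl}=1\quad\text{for every } k \text{ outside level } D. \tag{1}$$

For a vector $z$ indexed by the nodes, let

$$A_k(z)=\sum_l M_{lk}z_l,\qquad B_k(z)=\sum_l M_{kl}z_l, \tag{2}$$

except that $A_0(z)=1$ for the board and $B_k(z)=1$ on level $D$. The components of $z$ are quantities on even levels and prices on odd levels. Thus $A_k$ and $B_k$ are demand and supply for a commodity, and revenue and cost for an activity.

Let $N=(2H+2)(m+n)$, which bounds the number of nodes, and set

$$\gamma=\epsilon/3,\qquad \delta=\gamma N^{-2D-1},\qquad \tau_d=200\cdot3^D(30L)^{D-d},\qquad T=\lceil 8L\tau_0/\gamma\rceil. \tag{3}$$

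Here $L$ is the least integer, at least 2, for which

$$e^L\ge100\,T\tau_0N^{D+1}/\delta. \tag{4}$$

The logarithm of the right side is $O(D\log(NL/\epsilon))$, and $D\le N$. Hence $L=O(D\log(N/\epsilon))$.

The method runs for $T$ *periods*. Each node holds a number $u_k$, initially $-2L$. In any formula concerning node $k$, the letter $d$ denotes its level. Within a period $u$ is fixed, and for a trial vector $x$ we put

$$v_k=e^{x_k},\qquad w_k=\delta+A_k(v). \tag{5}$$

Let $v_k^\circ$, $w_k^\circ$ be the values of these at $x=u$. The following are then computed level by level, from level $D$ to level $0$:

$$C_k=\sum_l M_{kl}c_l,\qquad \chi_k=\min\Big\{1,\ \frac{4w_k}{B_k(p)}\Big\}, \tag{6}$$

$$p_k=\chi_k^2\,v_k\Big(1+\frac{C_k}{\tau_dw_k}\Big),\qquad c_k=\tau_d\big[(L-u_k)p_k+\chi_k^2v_k^\circ\big]. \tag{7}$$

On level $D$ we have $C_k=0$ and $B_k(p)=1$. Elsewhere (6) uses $p$ and $c$ only on the next level, so the definition is not circular. Finally, let

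$$G_k=A_k(p)-B_k(p)+\tau_d(L-u_k)(w_k-w_k^\circ), \tag{8}$$

$$\Phi_k(x)=\max\Big\{-2L,\ u_k+\frac{\chi_kG_k}{\tau_dw_k}\Big\}. \tag{9}$$

A period consists of starting from $x=u$, replacing $x$ by $\Phi(x)$ a total of $5L$ times, and recording the vector $p$ belonging to the final $x$. That $x$ is the $u$ of the next period.

Let $\bar p$ be the average of the $T$ recorded vectors, and put

$$z_k=\frac{\bar p_k+\delta N^d}{1+\gamma}\quad(d\text{ even}),\qquad z_k=\frac{\bar p_k+\delta N^d}{1-\gamma}\quad(d\text{ odd}). \tag{10}$$

Let $h_j$ be the highest stage of an original activity producing $j$, or $0$ if there is none. The outcome is

$$X_i=z_i/\sigma_i,\qquad U=z_0/\sigma_0,\qquad Y_j=z_{(j,h_j)}/\sigma_{(j,h_j)}. \tag{11}$$

## 3. Theorem.

*Let $0<\epsilon<1$, and let the data $a_{ij}$, $b_{ij}$, $\alpha_j$, $\beta_j$ be non-negative, with $\beta\ne0$. Suppose that (a) the economy has $H$ stages, $1\le H<\infty$, and (b) every activity consumes some commodity, and every commodity has a positive stock or a producer.*

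*Then (2.11) is a plan $(X,U)$ together with admissible prices $Y$, and $U\,\beta'Y\ge(1-\epsilon)\,\alpha'Y$. In particular, $U$ is at least $1-\epsilon$ times the maximum. The number of rounds is at most*

$$\frac1\epsilon\Big[KH\log\frac{m+n}{\epsilon}\Big]^{2H+3},$$

*where $K$ is an absolute constant. For fixed $H$, the method is thus a deterministic algorithm in real arithmetic with parallel time $\tilde O(1/\epsilon)$ and total work $\tilde O(Z/\epsilon)$, where $Z$ is the number of non-zero data.*

## 4. Proof.

Let $S_d(z)$ be the sum of the components of $z$ on level $d$, and put $S_{D+1}=1$. For any $z\ge0$, (2.1-2) give

$$\sum_k z_k\,[A_k(z)-B_k(z)]=z_0-S_D(z), \tag{1}$$

$$\sum_{k\text{ on level }d}A_k(z)=S_{d-1}(z)\quad(d\ge1),\qquad B_k(z)\le S_{d+1}(z). \tag{2}$$

We first study a single period, assuming that at its start

$$-2L\le u_k\le L-1\quad\text{for all }k. \tag{3}$$

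It will be shown afterwards that (3) always holds.

*The range of the trials.* Let $\|x\|=\max_k\tau_d|x_k|$, and let $\Omega$ be the set of $x$ with $\|x-u\|\le5$ and $x_k\ge-2L$ for all $k$. Take $x$ in $\Omega$. Then $v_k^\circ\le2v_k$ and $v_k\le e^L$. For $d\ge1$ we have $|\log(w_k^\circ/w_k)|\le5/\tau_{d-1}$, so that $|1-w_k^\circ/w_k|\le10/\tau_{d-1}$. For the board, $w_0$ is constant. Since $\tau_{d-1}=30L\tau_d$, in all cases

$$\tau_d\,|w_k-w_k^\circ|\le\frac{w_k}{3L},\qquad w_k^\circ\le 2w_k. \tag{4}$$

All $p_k$ and $c_k$ are positive, and $p_k\ge\chi_k^2v_k$. Hence $c_k\le(3L+2)\tau_dp_k\le4L\tau_dp_k$. Applying this on the next level,

$$C_k\le\tau_dB_k(p)/4. \tag{5}$$

By (2.6), $\chi_kB_k(p)\le4w_k$. Therefore (2.7) and (5) give

$$p_k\le2v_k,\qquad\text{and hence}\qquad A_k(p)\le2w_k. \tag{6}$$

Now write

$$\frac{\chi_kG_k}{w_k}=\frac{\chi_kA_k(p)}{w_k}-\min\Big\{\frac{B_k(p)}{w_k},\,4\Big\}+\chi_kJ_k,\qquad J_k=\tau_d(L-u_k)\Big(1-\frac{w_k^\circ}{w_k}\Big). \tag{7}$$

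The first term on the right lies between 0 and 2, and $|J_k|\le1$ by (3) and (4). If $\chi_k<1$, the minimum equals 4. Thus

$$|\chi_kG_k|\le5w_k,\qquad\text{and}\qquad \chi_kG_k\le-w_k\ \text{ whenever }\chi_k<1. \tag{8}$$

By (8) and (2.9), $\Phi$ maps $\Omega$ into itself.

*Convergence of the trials.* Take $x$, $\tilde x$ in $\Omega$, and let $\rho=\|x-\tilde x\|$ and $r=\rho/\tau_D$. For a positive function $F$ on $\Omega$, write $\partial F=|\log F(x)-\log F(\tilde x)|$. Under products and quotients, $\partial$ is subadditive. Under non-negative linear combinations and minima, it is at most its largest value on the constituents. Also $|F(x)-F(\tilde x)|\le(\sup F)\,\partial F$.

We have $\partial v_k\le r$, and $\partial w_k\le\rho/\tau_{d-1}\le r$ for $d\ge1$, while $\partial w_0=0$. Let $\ell_d$ be the largest of the $\partial p_k$ and $\partial c_k$ on level $d$, and let $\ell_{D+1}=0$. Both $\partial\chi_k$ and $\partial(1+C_k/(\tau_dw_k))$ are at most $r+\ell_{d+1}$. By (2.7), $\ell_d\le4r+3\ell_{d+1}$, that is, $\ell_d+2r\le3(\ell_{d+1}+2r)$. Consequently,

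$$r+\ell_d\le\lambda\quad\text{for all }d,\qquad\text{where }\lambda=6\cdot3^Dr=0.03\,\rho.$$

Compare the three terms of (7) at $x$ and $\tilde x$. The first either vanishes identically or is at most 2 with $\partial\le2\lambda$, so it changes by at most $4\lambda$. The minimum is at most 4 with $\partial\le\lambda$, so it also changes by at most $4\lambda$. In the third term, $\chi_k$ changes by at most $\lambda$. The factor $J_k$ is zero for the board, and elsewhere, by (4), it changes by at most $3L\tau_d\cdot2\rho/\tau_{d-1}=\rho/5$. Hence

$$\|\Phi(x)-\Phi(\tilde x)\|\le9\lambda+\rho/5\le\rho/2 .$$

Since $\|\Phi(u)-u\|\le5$ and $\tau_d\ge5$, the final trial of the period satisfies

$$|x_k-\Phi_k(x)|\le2^{-5L}\le e^{-3L}\quad\text{for all }k. \tag{9}$$

From now on, all quantities are evaluated at this final trial, and $\Delta$ denotes the change over the period. While dealing with one node we omit the subscripts $k$ and $d$, and write $A$, $B$ for $A_k(p)$, $B_k(p)$. Put

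$$y=\frac{\chi G}{\tau w},$$

so that $|y|\le1$ by (8).

*An account of each node's excess.* Between periods, let $R=-\tau w(L-u)$, with $w$ evaluated at the current $u$. Over the period,

$$\Delta R=\tau w(x-u)-\tau(L-u)\Delta w.$$

By (9) and (2.9), $x-u\ge y-e^{-3L}$. Also $\chi G\ge G$, because by (8) either $\chi=1$ or $G<0$. Using (2.8), we obtain

$$A-B\le\Delta R+\tau w\,e^{-3L}. \tag{10}$$

*A conservation law.* Between periods, let $E=\sum_k\tau_dw_kv_k$, with $v$ and $w$ evaluated at the current $u$. We claim first that

$$\Delta v\le vy+4e^{-2L}. \tag{11}$$

By convexity of the exponential, $\Delta v\le v(x-u)$. If $\Phi_k(x)=u+y$, then $v(x-u-y)\le e^Le^{-3L}$. Otherwise $\Phi_k(x)=-2L$. In that case (9) gives $v\le2e^{-2L}$ and $x-u-y\le e^{-3L}+1\le2$. This proves (11).

Let $Q=\tau w+C$ and $q=vQ/(\tau w)$. Then $q\ge v$, $p=\chi^2q$, and $Qvy=\chi qG$. Since $\Delta(wv)=w\Delta v+v^\circ\Delta w$, the definition of $c$ gives

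$$\Delta(\tau wv)+C\Delta v-c\Delta w=Q\Delta v-\tau(L-u)p\,\Delta w+(1-\chi^2)\tau v^\circ\Delta w.$$

Apply (11), together with the identity $pG=p(A-B)+\tau(L-u)p\,\Delta w$. The result is

$$\Delta(\tau wv)+C\Delta v-c\Delta w\le p(A-B)+(1-\chi)\big[q\chi G+(1+\chi)\tau v^\circ\Delta w\big]+4Qe^{-2L}. \tag{12}$$

The middle term on the right vanishes if $\chi=1$. If $\chi<1$, then by (4) and (8) the bracket is at most $-vw+4vw/(3L)$, which is negative. That term may therefore be dropped.

For the last term, note that $w\le2Ne^L$ and, by (6), $B\le2e^L$. By (5), $Q\le3\tau_0Ne^L$.

Now sum (12) over the nodes. The charges cancel, since $\Delta w_0=0$ and

$$\sum_kC_k\Delta v_k=\sum_{k,l}M_{kl}\,c_l\,\Delta v_k=\sum_lc_l\,\Delta w_l .$$

By (1), it follows that

$$\Delta E\le p_0-S_D(p)+12\,\tau_0N^2e^{-L}. \tag{13}$$

*Persistence of (3).* Condition (3) holds initially. Suppose that it holds at the start of periods $1,\dots,t$, where $t\le T$. Let $\bar p^{\,t}$ be the sum of the first $t$ recorded vectors, divided by $T$.

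At the end of period $t$ we have $u_k\le L$, so that $R_k\le0$. The initial value of $R_k$ is $-3L\tau_dw_k^{\rm in}$, where $w_k^{\rm in}\ge\delta$ is the initial value of $w_k$. By (2.4), the error terms in (10) add up to at most $\delta$. Hence the sum of $A_k(p)-B_k(p)$ over the $t$ periods is at most $4L\tau_0w_k^{\rm in}$.

For $d\ge1$, we have $w_k^{\rm in}\le\delta+Ne^{-2L}\le2\delta$, and for the board $w_0^{\rm in}\le2$. Since $8L\tau_0\le\gamma T$,

$$A_k(\bar p^{\,t})\le B_k(\bar p^{\,t})+\delta\quad(d\ge1),\qquad B_0(\bar p^{\,t})\ge t/T-\gamma. \tag{14}$$

On level $D$ we have used $t/T\le1$.

Summing the first part of (14) over a level and using (2), we get $S_{d-1}\le N(S_{d+1}+\delta)$ for the vector $\bar p^{\,t}$. Apply this for $d=D,D-2,\dots,1$:

$$\bar p^{\,t}_0\le(2N)^{H+1}\le N^{D+1}. \tag{15}$$

By (2.4), the initial value of $E$ is at most $\delta/2$, and so is the sum of the error terms in (13). At the end of period $t$, therefore,

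$$0\le E\le\delta+T\big[\bar p_0^{\,t}-S_D(\bar p^{\,t})\big]\le2TN^{D+1}. \tag{16}$$

But $E\ge\delta e^{u_k}$ for every $k$. By (2.4), $e^{u_k}\le e^L/50$, so $u_k\le L-1$. The lower bound in (3) holds by (2.9). This completes the induction, and (14) and (16) hold for $t=T$.

*The final correction.* Let $\tilde z_k=\bar p_k+\delta N^d$. For $d\ge1$, passing from $\bar p$ to $\tilde z$ raises $A_k$ by at most $\delta N^d$. For $d<D$ it raises $B_k$ by exactly $\delta N^{d+1}$. By (14),

- $A_k(\tilde z)\le B_k(\tilde z)$ for $1\le d<D$;
- $A_k(\tilde z)\le1+\delta+\delta N^D\le1+\gamma$ on level $D$;
- $B_0(\tilde z)\ge1-\gamma$.

For $1\le d<D$, both $A_k$ and $B_k$ involve levels of the same parity, so the division in (2.10) preserves the first inequality. It turns the other two into $A_k(z)\le1$ and $B_0(z)\ge1$. Thus

$$A_k(z)\le B_k(z)\quad\text{for every node }k. \tag{17}$$

From (17) and (2),

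$$1\le S_1(z)\le NS_3(z)\le\dots\le N^HS_D(z),$$

so that $S_D(z)\ge N^{-D}$. By (16), $S_D(\bar p)\le\bar p_0+\delta=\tilde z_0$. Hence

$$(1-\gamma)S_D(z)=S_D(\tilde z)\le\tilde z_0+\delta N^{D+1}\le(1+\gamma)z_0+\gamma S_D(z).$$

Since $(1-2\gamma)/(1+\gamma)\ge1-3\gamma$, this gives

$$z_0\ge(1-\epsilon)S_D(z). \tag{18}$$

*Return to the economy.* Put $\zeta_k=z_k/\sigma_k$ and multiply (17) by $\sigma_k$. The result is $\sum_lg_{lk}\zeta_l\le\sum_lg_{kl}\zeta_l$, except that the left side is $\sigma_0$ for the board and the right side is $\alpha_j$ for the node $(j,0)$.

Every producer of a commodity has a lower stage than every user, apart from storage. By (b), the nodes needed to carry each positive $a_{ij}$, $b_{ij}$ and $\beta_j$ therefore exist. Add the inequalities at the nodes $(j,h)$ for a fixed $j$. The storage terms cancel, and (1.1) remains.

The inequalities at the storage activities say that $\zeta_{(j,h)}$ is non-increasing in $h$. An original activity of stage $h$ can produce $j$ only if $h\le h_j$, and can consume $j$ only if $h-1\ge h_j$. Replacing each $\zeta_{(j,h)}$ by $Y_j$ therefore does not raise its revenue or lower its cost. This proves the first part of (1.2). For the same reason,

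$$\beta'Y\ge\sum_j\beta_j\zeta_{(j,H)}\ge\sigma_0>0,\qquad \alpha'Y\le\sum_{j:\,\alpha_j>0}\alpha_j\zeta_{(j,0)}=S_D(z).$$

Since $U=z_0/\sigma_0$, (18) gives (1.3).

*The number of rounds.* The stages and the numbers $\sigma_k$ are found in $O(D)$ rounds. An evaluation of $\Phi$ takes at most $D+2$ rounds: one for (2.5), $D$ for (2.6-7), and one for (2.8). There are at most $T(5L+1)$ evaluations. Since $\tau_0=200(90L)^D$, the total is

$$O\big(\epsilon^{-1}DL^2(90L)^D\big).$$

As $H\le n$, we have $L=O(H\log((m+n)/\epsilon))$, and the stated bound follows. A round requires $O(Z+H(m+n))$ operations and parallel time $O(\log(m+n))$, and $m+n\le Z$ by (b). This proves the theorem.

## 5. Remarks on the Hypotheses of the Theorem.

The first part of (b) rules out production from nothing. The second part can be arranged by repeatedly deleting unobtainable commodities together with their users. If a commodity with $\beta_j>0$ is deleted in this way, the maximum is zero.

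Some restriction on the number of stages is necessary for a polylogarithmic parallel bound, unless $\mathrm P=\mathrm{NC}$. To see this, take a monotone Boolean circuit of fan-in two with $s\ge2$ nodes, and introduce a commodity for each node. Give true inputs the stock 1 and false inputs the stock $8^{-s}$. Represent an AND gate by one activity using a unit of each argument, and an OR gate by two activities each using a unit of one argument. Each activity produces a unit of its gate's commodity. Let $\beta$ be one unit of the output.

By induction on depth, the maximum of $U$ is at least $2^{-s}$ if the output is true, and at most $4^{-s}$ if it is false. An approximation with $\epsilon=1/2$ thus evaluates the circuit, which is a P-complete problem [14].

This argument does not show that the dependence on $H$ must be exponential, and we have not been able to decide whether a polynomial dependence is possible. For fixed $\epsilon$, the present bound is $(m+n)^{o(1)}$ whenever $H=o(\log(m+n)/\log\log(m+n))$.

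Long or circular chains can be admitted if they pass through goods of known volume, at the cost of an additive error in those goods. Assume (b). Let $\Gamma$ be a set of commodities such that supply chains linked only by commodities outside $\Gamma$ have at most $H$ terms. Suppose that positive numbers $\mu_j$ are given, and that some plan $(X^*,1)$ has $\sum_ia_{ij}X_i^*\le\mu_j$ for all $j$ in $\Gamma$.

Split each such $j$ into two goods. The first has stock $\mu_j$, has no final demand, and goes to the users of $j$. The second has stock $\alpha_j$, receives the output of $j$, and has final demand $\beta_j+\mu_j$. Add an activity converting the first into the second, unit for unit. The new economy has at most $H$ stages. Running the new activities at the levels $\mu_j-\sum_ia_{ij}X_i^*$ shows that it has a plan with $U=1$. Applying the theorem and adding the two balances for each $j$ in $\Gamma$, we obtain $X\ge0$ with

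$$\sum_i(a_{ij}-b_{ij})X_i+(1-\epsilon)\beta_j\le\alpha_j+\epsilon\mu_j\qquad(j\text{ in }\Gamma).$$

For every other $j$, the same inequality holds without the last term.

## 6. Economic Interpretation.

The participants are those of [1]. A manager needs only the coefficients of his own activity. A price-fixer needs only his stock and the totals, by stage, of the quantities reported in his market. The board needs only $\beta$. The numbers $M_{kl}$ are unchanged when the unit of a commodity or of an activity is changed, so no one has to choose units suitably.

Each participant keeps a base price or base activity level $v_k$. It moves according to excess demand as a fraction of current demand, or profit as a fraction of current revenue, with a correction in (2.8) for the change in that denominator. The number $\tau_d$ measures inertia. Participants near final demand move slowly and those near the primary stocks move quickly, so that suppliers can keep up with their customers. This ordering of speeds is the main source of the exponent in (1.4).

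The quoted value $p_k$ differs from the base value by two factors. The first, $\chi_k^2$, marks down a price in a heavily oversupplied market, or the level of a heavily unprofitable activity. It plays the part of the power of demand in the price rule of [1], but is free of units. The second passes on the charge $C_k$ for disturbing the volumes against which the next level measures itself. It is the averages of the quotations, corrected by (2.10), that form the plan and its prices. Nothing is asserted about the quotations of any single period.

Three special cases show the scope of the theorem.

1. *Facility location.* Suppose that opening costs are positive and that every client has an eligible facility. Let money be the only stock, with one unit available. Opening a facility consumes money and jointly produces one right of access for each eligible client. Assigning a client consumes that right and some money, and produces that client's service. Let $\beta$ contain one unit of each service. Then $H=2$, and $X/U$ is a feasible fractional solution costing at most $1/(1-\epsilon)$ times the minimum. It is found in parallel time $\tilde O(1/\epsilon)$ and work $\tilde O(Z/\epsilon)$, compared with $\tilde O(\epsilon^{-4})$ and $\tilde O(Z/\epsilon^2)$ in [4].

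2. *Covering against uncertain costs.* Let $F$, $P$, $W$ be non-negative matrices without zero rows or columns. Consider minimizing $\max\{y'Wx:\ y\ge0,\ Py\le1\}$ over $x\ge0$ with $Fx\ge1$. By duality, this is the minimum of $\sum_l s_l$ subject to $Wx\le P's$, $Fx\ge1$, and $x,s\ge0$. With money as the only stock, this is again a two-stage economy, and the same bounds apply.

3. *Planning over a fixed horizon.* Take any technology of von Neumann's type [15], circular or not, in which every process has an input and every good has a producer and a positive initial stock. If production takes one year, a plan for $H$ years is a plan for an $H$-stage economy with dated goods. For fixed $H$, the largest attainable multiple of a terminal bundle is therefore approximated, with prices certifying the result, in $\tilde O(1/\epsilon)$ rounds.
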